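# Optimal-size coresets for rational functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to answer the following query about a time series $y_1,\dots,y_n$: given a rational function $q$ of degree at most $k$, return $\sum_i|y_i-q(i)|$ up to a factor of $1\pm\varepsilon$. The known coreset for this problem uses $(2k)^{O(1)}(\log n)^{O(1)+\log k}/\varepsilon^2$ words. Its construction is randomized and takes time exponential in $k$. We give a deterministic coreset of $O(k/\varepsilon)$ words and a matching lower bound. For $b$-bit entries and $n\ge(4k/\varepsilon)^{1+\Omega(1)}$, the optimal size is $\Theta(kb+(k/\varepsilon)\log n)$ bits. The construction takes time near-linear in $n$ and polynomial in $k$, $b$ and $1/\varepsilon$. Query time is polylogarithmic in $n$.

## 1 Background

The generating function of a linear recurrence is rational, so fitting an auto-regressive model leads to fitting a rational function. When many candidate models are compared on one long signal, it is useful to replace the signal by a short summary. This paper determines how short the summary can be.

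### 1.1 Rational function fitting

Let $[n]=\{1,\dots,n\}$. Let $\mathcal R_k$ be the set of functions $p/r$, where $p$ and $r$ are real polynomials of degree at most $k$ and $r$ has no zero in $[n]$.

**Problem 1.** *Store a signal $y\in\mathbb R^n$ so that the loss $\ell(q):=\sum_{i=1}^n|y_i-q(i)|$ can be approximated for every $q\in\mathcal R_k$.*

A query whose denominator vanishes in $[n]$ has infinite loss. This can be detected without the signal.

### 1.2 Coresets

Our starting point is the paper *Coreset for rational functions*, cited as CRF. It shows that no proper weighted subset of the signal solves Problem 1 in general, and it therefore takes a coreset to be a data structure. Its queries form a subclass of $\mathcal R_k$. The table compares its main theorem with ours, where $\delta$ is the failure probability.

| | Words | Construction time |
|---|---|---|
| CRF, Theorem 1 | $(2k)^{O(1)}(\log n)^{O(1)+\log k}\log(1/\delta)/\varepsilon^2$ | $2^{O(k^2)}n^{1+O(k)/\log\log n}(\log n)^{O(k\log k)}\log(1/\delta)^{O(k)}$ |
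| Theorem 1, deterministic | $O(k/\varepsilon)$ | $n(kb\log n)^{O(1)}+(k\log(n)/\varepsilon)^{O(1)}$ |
| Theorem 1, randomized | $O(k/\varepsilon)$ | $n(kb\log(n/\delta))^{O(1)}$ |

Our size bound holds for all real signals. Our running times count bit operations on $b$-bit signals.

**The form of the coreset.** The data structure of CRF consists of a rough fit and one weighted point set. Ours consists of a rough fit and a hierarchy of weighted sets. Appendix G shows that near-linear dependence on $1/\varepsilon$ is also possible in the format of CRF, at the price of logarithmic factors.

### 1.3 Related work

**Coresets for signals.** CRF follows work on segmentation and decision trees (Rosman et al., 2014; Jubran et al., 2021). It samples the residual of a rough fit, as in Feldman & Langberg (2011), and this sampling causes the factor $1/\varepsilon^2$. We know of no later improvement of its theorem, and of no earlier lower bound for general data structures for Problem 1.

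**Subspace sketches.** For linear queries in fixed dimension $D$, Li et al. (2023) show that the optimal size is $\varepsilon^{-2(D-1)/(D+2)}$ up to logarithmic factors. They build on Bourgain & Lindenstrauss (1988) and Matoušek (1996). Andoni et al. (2020) obtained the exponent $4/5$ for the hinge loss in the plane. These results do not cover a variable denominator, and the exponent tends to $2$ as $D$ grows. Our exponent is $1$ for every degree.

**Borrowed tools.** Lemma 5 adapts the method of these works, which is to round randomly inside small cells while preserving affine functions. We use it in the control-variate form that goes back to Bakhvalov (1959). Cutting a line into batches of equal cost appears in Har-Peled & Kushal (2007). Expressing rational approximation with given tolerances by linear inequalities is classical; see Peiris et al. (2021). The voting rule of Algorithm 2 is related to the local-ratio method (Bar-Yehuda & Even, 1985) and to the reweighting of Clarkson (1995).

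### 1.4 Novelty

We cut the residual signal into $O(k/\varepsilon)$ blocks of equal mass. A query has $O(k)$ breakpoints, and the blocks that straddle them can be ignored. The difficulty is to evaluate all the other blocks using $O(1)$ words per block on average, although the query may vary by a factor polynomial in $n$ inside one block.

Two facts make this possible. First, on a block without breakpoints, the query is smooth in logarithmic coordinates centered at the block's endpoints. A Wronskian argument gives one set of $O(k)$ breakpoints that works for all these coordinate systems. Second, such smooth queries can be answered with error $\gamma$ times the block's mass from $O((\log(n)/\gamma)^{0.95})$ bits. Since the exponent is below $1$, both the sizes and the errors are summable over a binary hierarchy of blocks.

## 2 Optimal coreset for rational function fitting

### 2.1 Definitions

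Throughout, $k\ge1$, $\varepsilon\in(0,1/10]$ and $n\ge k/\varepsilon$. A shorter signal can simply be stored. We write $\log=\log_2$ and $t^\pm=\max\{\pm t,0\}$, and we identify a function with its vector of values on $[n]$. Put $\mathrm{opt}=\inf_{q\in\mathcal R_k}\ell(q)$. A *$b$-bit signal* has integer entries of absolute value less than $2^b$. A *word* holds a real number or $O(\log n)$ bits. Hidden constants are absolute.

**Definition 1** ($\varepsilon$-coreset). *An $\varepsilon$-coreset of $y$ is a data structure from which a fixed procedure, with no access to $y$, returns a value in $[(1-\varepsilon)\ell(q),(1+\varepsilon)\ell(q)]$ for every $q\in\mathcal R_k$.*

The infimum $\mathrm{opt}$ may be zero without being attained, for example when $y$ has one nonzero entry. We therefore allow the rough fit a few exceptions.

**Definition 2** (predictor). *A predictor of $y$ is a vector $h$ given by polynomials $p$ and $r\not\equiv0$ of degree at most $4k$, as follows. If $r(i)\ne0$, then $h_i=p(i)/r(i)$. At the at most $4k$ other indices, called exceptional, $h_i=y_i$.*

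**Definition 3** (overlap). *For $z\in[0,\infty)^n$ and a rational function $g$ with no pole in the support of $z$, let*
$$\mathrm{ov}(z,g)=\sum_{i:\,z_i>0}\min\{z_i,g(i)^+\}.$$

Overlaps arise from the identity, valid for all reals $z$ and $g$,
$$|z-g|=|z|+|g|-2\min\{z^+,g^+\}-2\min\{z^-,g^-\}.\tag{1}$$

### 2.2 Algorithms overview

**Algorithm 1: the coreset.** We subtract a predictor from the signal. By (1), it then suffices to store the norm of the residual and to estimate two overlaps.

**Algorithm 2: the predictor.** We first compute a fit with polylogarithmically many pieces for fixed $k$. We then widen a band around it until one function of degree $4k$ fits inside the band. Appendix A proves the following lemma.

**Lemma 1.** *For every signal, PREDICT$(y,k)$ returns a predictor $h$ and a number $M$ such that $\|y-h\|_1\le M\le\alpha\cdot\mathrm{opt}$, where $\alpha$ is an absolute constant. For a $b$-bit signal it takes deterministic time $n(kb\log n)^{O(1)}$, and its output has an encoding of $O(k(b+\log n))$ bits that is decodable in polynomial time.*

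**Algorithm 3: overlap summaries.** This is the main step, and it builds the hierarchy of blocks. Appendices B–D prove the following lemma.

**Lemma 2.** *Let $z\in[0,\infty)^n$ satisfy $\|z\|_1\le1$, and let $\eta\le1/10$ be a power of two. The output of OVERLAP$(z,\eta)$ has $O(\eta^{-1}\log(n/\eta))$ bits. For every $K\ge1$ and every rational function $g$ of degree at most $K$ with no pole in the support of $z$, it yields $\mathrm{ov}(z,g)$ up to an additive error of $O(K\eta)$.*

### 2.3 Algorithms

---
**Algorithm 1:** CORESET$(y,k,\varepsilon)$

1. Set $(h,M):=$ PREDICT$(y,k)$. If $M=0$, return $h$.
2. Let $\eta$ be the largest power of two that is at most $c^*\varepsilon/k$, for a small absolute constant $c^*>0$.
3. Set $z:=(y-h)/M$ and $\Sigma^\pm:=$ OVERLAP$(z^\pm,\eta)$.
4. Return $h$, $M$, $\Sigma^+$, $\Sigma^-$, and $\|z\|_1$ to within $\eta$.

---

Our main result is proved in Appendix E.

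**Theorem 1.** *Algorithm 1 returns an $\varepsilon$-coreset of $y$ with the following properties.*

*(i) It consists of $O(k)$ reals and $O((k/\varepsilon)\log n)$ bits, and hence of $O(k/\varepsilon)$ words. For a $b$-bit signal it has $O(kb+(k/\varepsilon)\log n)$ bits in total.*

*(ii) For a $b$-bit signal it is computed deterministically in time $n(kb\log n)^{O(1)}+(k\log(n)/\varepsilon)^{O(1)}$. A randomized version has the same size, succeeds with probability at least $1-\delta$, and takes time $n(kb\log(n/\delta))^{O(1)}$.*

*(iii) For a $b$-bit signal, a query with $b'$-bit integer coefficients is answered in time polynomial in $k$, $b$, $b'$, $\log n$ and $1/\varepsilon$.*

The lower bound is proved in Appendix F. It holds already for the queries of CRF, which satisfy $\deg p<k$ and $r(0)=1$.

**Theorem 2.** *Let $n\ge4k/\varepsilon$. Any scheme that produces an $\varepsilon$-coreset of each $b$-bit signal with probability at least $1/2$ uses*
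$$\Omega\Big(kb+\frac k\varepsilon\log\frac{\varepsilon n}{k}\Big)$$
*bits in the worst case.*

The two theorems match whenever $n\ge(4k/\varepsilon)^{1+c}$ for a constant $c>0$.

## 3 Future work and conclusion

The optimal coreset size for rational function fitting is linear in both $k$ and $1/\varepsilon$. Our constants and the exponents in the running times are large, and we have run no experiments. It remains open to find a practical or streaming construction of this size. The exact number of bits when $n$ is very close to $k/\varepsilon$ is also open.

# Appendix

## A Algorithm 2: a constant-factor predictor

Put $m=\lceil\log n\rceil$, $\beta=1+k(2k+2)m$ and $B=7k\beta$. In this section, a *dyadic interval of length* $2^j$, for $0\le j\le m$, is a nonempty set $\{l2^j+1,\dots,(l+1)2^j\}\cap[n]$ with $l$ an integer.

### A.1 A piecewise fit

For each dyadic interval $I$, solve the linear program
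$$c_I=\min\Big\{\sum_{i\in I}|y_ir(i)-p(i)|\;:\;\deg p,\deg r\le k,\ \ 1\le r(i)\le3\text{ for }i\in I\Big\}.$$
Choose a partition of $[n]$ into at most $\beta$ dyadic intervals that minimizes $\sum c_I$. Let $a\in\mathbb R^n$ agree on each part with its optimal $p/r$.

**Lemma 3.** $\|y-a\|_1\le3\,\mathrm{opt}$.

*Proof.* Since $r(i)\ge1$, we have $\|y-a\|_1\le\sum c_I$. Fix $q=p_0/r_0\in\mathcal R_k$. Call an interval of length $\lambda\ge2$ *bad* if the real part of some complex root of $r_0$ is at distance less than $k\lambda$ from its convex hull. At most $k(2k+2)$ intervals of each length are bad. Splitting bad intervals recursively, starting from $[n]$, therefore gives at most $\beta$ parts.

On the hull of a part $I$ of length $\lambda\ge2$, the polynomial $r_0$ has no zero and $|r_0'/r_0|\le1/\lambda$. Thus some scalar multiple of $r_0$ takes values in $[1,e]$ there. The same is trivially true for singletons. Hence $c_I\le3\sum_{i\in I}|y_i-q(i)|$. Sum over the parts and take the infimum over $q$. ∎

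### A.2 From many pieces to one

For $t\in[0,\infty)^n$ and $X\subseteq[n]$, let $\mathcal K_X(a,t)$ be the set of pairs $(p,r)$ of degree at most $4k$ that satisfy
$$\sum_{i=1}^nr(i)=1,\qquad r(i)\ge0\ \text{ and }\ |a_ir(i)-p(i)|\le t_ir(i)\quad\text{for }i\in X.$$
Write $\mathcal K=\mathcal K_{[n]}$. These polyhedra lie in an affine space of dimension $8k+1$. By Helly's theorem, an inclusion-minimal $X$ with $\mathcal K_X(a,t)=\emptyset$ has at most $8k+2\le10k$ elements.

**Lemma 4.** *If $\mathcal K_X(a,t)=\emptyset$, then every $q\in\mathcal R_k$ satisfies $|a_i-q(i)|>t_i$ for more than $k$ indices $i\in X$.*

*Proof.* Let $q=p_0/r_0$, and suppose that the set $V$ of such indices has size at most $k$. Put $\pi(x)=r_0(x)\prod_{i\in V}(x-i)^2$. The pair $(p_0\pi,r_0\pi)$ has degree at most $4k$ and vanishes on $V$, and $r_0\pi>0$ on $[n]\setminus V$. After normalization it lies in $\mathcal K_X(a,t)$, a contradiction. ∎

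For $\theta>0$, the *heights* are
$$2^{-m}\theta,\ \dots,\ \theta/4,\ \theta/2,\ \theta,\ 2\theta,\ 3\theta,\ 4\theta,\ \dots$$
A *box* is a pair $(c,I)$ of a height $c$ and a dyadic interval $I$ of length $\max\{1,\theta/c\}$. To *raise* it, replace $t_i$ by $\max\{t_i,c'\}$ for every $i\in I$, where $c'$ is the height after $c$.

---
**Algorithm 2:** PREDICT$(y,k)$

1. Let $\xi$ be the minimum of $\max_i|y_ir(i)-p(i)|$ over pairs of degree at most $4k$ with $r\ge0$ on $[n]$ and $\sum_ir(i)=1$. If $\xi=0$, set $t':=0$ and go to Line 5.
2. Compute $a$ as in Section A.1, and set $\theta:=\xi/(Bm)$.
3. Set every $t_i:=2^{-m}\theta$ and clear all votes. While $\mathcal K(a,t)=\emptyset$, perform the following *round*:
   - Find an inclusion-minimal $X$ with $\mathcal K_X(a,t)=\emptyset$.
   - Each $i\in X$ gives one vote to the box $(t_i,I)$ with $i\in I$.
   - Raise every box whose number of votes has just reached or passed $k$.

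   If $33Bm$ rounds do not suffice, double $\theta$ and restart Line 3.
4. Let $t_i'$ be the least power of two that is at least $t_i+|y_i-a_i|$.
5. Return the predictor given by a vertex of $\mathcal K(y,t')$. Return as $M$ the value $\|t'\|_1$ rounded up to a power of two, or $0$ if $t'=0$.

---

*Proof of Lemma 1.* For $q=p_0/r_0\in\mathcal R_k$, the normalized pair $(p_0r_0,r_0^2)$ shows that $\xi\le\ell(q)$. So $\xi\le\mathrm{opt}$. If $\xi=0$, then $\mathcal K(y,0)\ne\emptyset$.

**Number of rounds.** Suppose $\xi>0$. Fix $q^*\in\mathcal R_k$ with $\ell(q^*)\le2\,\mathrm{opt}$, and put $\Delta_i=|a_i-q^*(i)|$. By Lemma 3, $\|\Delta\|_1\le5\,\mathrm{opt}$. On each piece, $a-q^*$ is rational of degree at most $2k$. Hence each set $\{i:\Delta_i>c\}$ is a union of at most $(6k+1)\beta\le B$ intervals.

Call a box $(c,I)$ *needed* if $\Delta_i>c$ for some $i\in I$. At a height $c<\theta$ there are at most $(c/\theta)|\{i:\Delta_i>c\}|+2B$ needed boxes. These heights form a geometric sequence, so together they contribute at most $2\|\Delta\|_1/\theta+2Bm$ needed boxes. The heights $c\ge\theta$ contribute at most $\|\Delta\|_1/\theta$. Thus, if $\theta\ge15\,\mathrm{opt}/(Bm)$, at most $3Bm$ boxes are needed.

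A raised box gets no further votes, so each box gets fewer than $11k$ votes. By Lemma 4, each round gives more than $k$ votes to needed boxes. Therefore $33Bm$ rounds suffice for such $\theta$, and the final value of $\theta$ is at most $30\,\mathrm{opt}/(Bm)$.

**Approximation.** The final run casts at most $330kBm$ votes, so it raises at most $330Bm$ boxes. Initially $\|t\|_1\le\theta$, and each raise adds at most $2\theta$. Hence $\|t\|_1=O(\mathrm{opt})$, and by Lemma 3 also $M=O(\mathrm{opt})$. The triangle inequality gives $\mathcal K(y,t')\supseteq\mathcal K(a,t)\ne\emptyset$.

Whether or not $\xi=0$, the polyhedron $\mathcal K(y,t')$ is bounded because $n>4k$. So it has a vertex, and the resulting predictor satisfies $|y_i-h_i|\le t_i'$ for all $i$.

**Running time.** We use the ellipsoid method (Grötschel et al., 1988, Sections 6.4–6.5). Given a separation oracle for a polyhedron in $\mathbb R^D$ defined by inequalities of $\varphi$ bits each, it decides emptiness, optimizes a linear function, and finds a vertex if the polyhedron is nonempty and bounded. It uses $(D\varphi)^{O(1)}$ time and oracle calls.

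In all our programs $D=O(k)$ and $\varphi=(kb\log n)^{O(1)}$, and separation is one scan of the relevant indices. For $c_I$ we apply the method to the epigraph of the objective. Dynamic programming on the dyadic tree then finds the partition in $O(n\beta^2)$ arithmetic operations.

If $\mathcal K(a,t)$ is empty, the inequalities returned by the oracle are already infeasible. Deleting their indices one at a time, while keeping infeasibility, gives a minimal $X$. Finally, a positive $\xi$ is at least $2^{-(kb\log n)^{O(1)}}$, while $\mathrm{opt}\le n2^b$. So only $(kb\log n)^{O(1)}$ values of $\theta$ are tried.

**Encoding.** The vertex is determined by the normalization and $8k+1$ tight inequalities. Each is specified by its type, by $i$ and $y_i$, and by the exponent of $t_i'$ or a flag for zero. This takes $O(b+\log n)$ bits, as do $M$ and each exceptional pair $(i,y_i)$. Decoding solves one linear system. ∎

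## B Summaries of planar measures

All measures are finitely supported. Fix $d=16$ and $\Lambda\ge2$. Put $\psi(t)=\min\{1,e^t\}$, and for $H:[0,1]\to\mathbb R$ define
$$f_H(s,v)=\psi\big(\Lambda(v-H(s))\big).$$
Then $0\le f_H\le1$ and $\|f_H-f_{\tilde H}\|_\infty\le\Lambda\|H-\tilde H\|_\infty$.

### B.1 Polynomial queries

Let $\mathcal T$ be the set of polynomials $T$ of degree less than $d$ with $|T|\le2$ on $[0,1]$.

**Lemma 5.** *Let $0<\zeta\le1/2$ and $L\ge\log(\Lambda/\zeta)$. Let $\mu$ be a measure on $[0,1]^2$ of mass $m\in[\zeta,1]$. There is a signed measure $\nu$, described by $O(\Lambda^{3/4}(m/\zeta)^{7/8}L^2)$ bits, such that*
$$\Big|\int f_T\,d\mu-\int f_T\,d\nu\Big|=O(\zeta)\qquad\text{for all }T\in\mathcal T.$$
*It can be found with failure probability at most $2^{-L}$ in time near-linear in the input and output sizes. It can be found deterministically with $(L\Lambda/\zeta)^{O(1)}$ additional time.*

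*Proof.* The coefficients of every $T\in\mathcal T$ are $O(1)$, and so are $T'$ and $T''$ on $[0,1]$. Hence $f_T$ is $O(\Lambda)$-Lipschitz, and $\mathcal T$ has a $(\zeta/\Lambda)$-net of size $(\Lambda/\zeta)^{O(1)}$ in the uniform norm.

Let $N$ be the least power of four with $N\ge L\Lambda^{3/4}(m/\zeta)^{7/8}$. A weighted geometric mean with weights $1/16$ and $15/16$ gives
$$\min\{(m/\zeta)^2,\ (\Lambda m/\zeta)^{4/5}\}\le\Lambda^{3/4}(m/\zeta)^{7/8}.$$
It follows that
$$m\cdot\min\{N^{-1/2},\ \Lambda N^{-5/4}\}\le\zeta/\sqrt L.\tag{2}$$

**Groups.** Take the coarsest dyadic grid of side at most $\min\{\zeta/\Lambda,N^{-1/2}\}$. Move each atom to the lower left corner of its square, at a cost of $O(\zeta)$. Now process the dyadic squares from this side length up to $N^{-1/2}$. In each square, form as many groups of mass $m/N$ as possible, splitting atoms if necessary, and pass the remainder to the parent. In a square of side $N^{-1/2}$, the remainder forms one more group.

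There are at most $2N$ groups. A group formed in a finest square is concentrated at a corner of that square. Every other square forms at most four groups.

**Rounding.** For a square $E$, let $I_Ef$ be the bilinear interpolant of $f$ at its corners. Put $\omega_E(f)=\sup_E|f-I_Ef|$. This is a seminorm, and it is at most twice the uniform distance on $E$ from $f$ to the affine functions.

For each group $\mu_c$, formed in a square $E$, independently draw a point $P_c$ from $\mu_c/|\mu_c|$. Estimate $\int f\,d\mu_c$ by
$$\int I_Ef\,d\mu_c+|\mu_c|\,(f-I_Ef)(P_c).$$
This is the integral of $f$ against a signed measure on at most five grid points, of total variation at most $3|\mu_c|$. Let $\nu$ be the sum of these measures. The error of a group has mean zero and absolute value at most $2(m/N)\omega_E(f)$. It vanishes for the groups of the finest squares.

**Concentration.** First consider a hinge $f=(v-T(s)-a)^+$ with $a\in\mathbb R$. The curve $v=T(s)+a$ meets $O(1/\lambda)$ dyadic squares of side $\lambda$, and on these $\omega_E(f)=O(\lambda)$. On the at most $\lambda^{-2}$ other squares, $\omega_E(f)=O(\lambda^2)$. Summing over dyadic $\lambda\le N^{-1/2}$ gives $\sum_E\omega_E(f)^2=O(N^{-1/2})$, uniformly in $a$.

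Direct integration shows that
$$\psi(\Lambda t)=\Lambda\int_{-\infty}^0(t-a/\Lambda)^+e^a\,da-\Lambda t^+.$$
By Minkowski's inequality, $\sum_E\omega_E(f_T)^2=O(\Lambda^2N^{-1/2})$. We also have $\omega_E(f_T)\le1$. Hence the squared error bounds of the groups sum to
$$O\big(m^2\min\{N^{-1},\Lambda^2N^{-5/2}\}\big)=O(\zeta^2/L),$$
where we used (2).

By Hoeffding's inequality, the total error for a fixed $T$ exceeds $C\zeta$ with probability at most $2\exp(-\Omega(C^2L))$. For a large constant $C$, a union bound over the net gives failure probability at most $2^{-L}$. The estimate extends from the net to $\mathcal T$ because $\mu-\nu$ has total variation at most $4$.

**Size and time.** Round the $O(N)$ weights to precision $\zeta/N$. Each atom then takes $O(L)$ bits. The construction visits only nonempty squares. For the deterministic version, choose the points $P_c$ one at a time by conditional expectations (Raghavan, 1988). The pessimistic estimator is the sum over the net of the exponential moment bounds in Hoeffding's inequality. The net, the grid and the number of groups all have size $(L\Lambda/\zeta)^{O(1)}$. ∎

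### B.2 Regular queries

Let $A$ be a sufficiently large absolute constant, fixed in Appendix C.

**Definition 4** (regular function). *A $C^d$ function $H:[0,1]\to[0,1]$ is regular with respect to a nonempty set $Z\subset[0,1]$ if $|Z|\le A$, $|H'|\le A\Lambda$, and*
$$|H^{(d)}(s)|\le A\rho(s)^{-d},\qquad\text{where }\rho(s)=\max\{1/\Lambda,\ \mathrm{dist}(s,Z)\}.$$

**Lemma 6.** *Let $\mu$ be a measure on $[0,1]^2$ of mass at most $1$. Let $\gamma\in(0,1]$ and $Q=\Lambda/\gamma$. There is a summary of $O(Q^{0.95})$ bits that, given any regular $H$ and its set $Z$, yields $\int f_H\,d\mu$ up to $O(\gamma)$.*

*Proof.* Put
$$R=\lceil(AQ)^{1/d}\rceil,\qquad\zeta=\frac{\gamma}{R\log Q},\qquad L=\log(\Lambda/\zeta)+Q^{1/200}.$$
Consider the dyadic intervals $J\subseteq[0,1]$ of length greater than $1/(2R\Lambda)$. They are half-open, except that the last one on each level is closed. There are $O(\log Q)$ levels, each with fewer than $2R\Lambda$ intervals.

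Let $m_J=\mu(J\times[0,1])$. Whenever $m_J\ge\zeta$, stretch the strip $J\times[0,1]$ to the unit square and apply Lemma 5. Store the result with the name of $J$.

**Size.** By Hölder's inequality, $\sum_Jm_J^{7/8}\le(2R\Lambda)^{1/8}$ on each level. The total number of bits is therefore
$$O\big(\log Q\cdot\Lambda^{3/4}(R\Lambda)^{1/8}\zeta^{-7/8}L^2\big)=O\big(Q^{7/8}RL^2\log^2Q\big)=O(Q^{0.95}),$$
since $7/8+1/16+1/100<0.95$.

**Evaluation.** Call a dyadic interval *short* if $|J|\le R^{-1}\inf_J\rho$. Every interval of length at most $1/(R\Lambda)$ is short. So the maximal short intervals partition $[0,1]$, and they are among those considered above. An interval that is not short satisfies $\mathrm{dist}(J,Z)<R|J|$, and there are $O(R)$ of these on each level. The partition thus has $O(R\log Q)$ parts.

On a short interval $J$, the Taylor polynomial of $H$ of degree $d-1$ at the left endpoint has error at most $AR^{-d}\le1/Q$. After stretching, it belongs to $\mathcal T$. Substituting it for $H$ changes the integral over the strip by at most $\gamma m_J$. We evaluate this polynomial on the stored measure, or use $0$ if $m_J<\zeta$. The total error is $\gamma+O(\zeta R\log Q)=O(\gamma)$. ∎

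## C Regularity of rational functions

We use a theorem of Pólya (1922). *If $e_1,\dots,e_l$ are smooth on an interval and none of the Wronskians $W(e_1,\dots,e_j)$, $1\le j\le l$, has a zero there, then every nontrivial linear combination of $e_1,\dots,e_l$ has at most $l-1$ zeros in that interval.*

We also need an elementary bound.

**Observation 1.** *Let $G:[t-\lambda,t+\lambda]\to[0,1]$ be $C^{j+1}$, with $j\ge1$. If $G^{(j+1)}$ does not change sign, then $|G^{(j)}(t)|\le(2j/\lambda)^j$.*

*Proof.* Since $G^{(j)}$ is monotone, $|G^{(j)}|\ge|G^{(j)}(t)|$ throughout one of the two half-intervals. Take the $j$th difference of $G$ with step $\lambda/j$ across that half. It has absolute value at most $2^j$, and it equals $(\lambda/j)^jG^{(j)}(t')$ for some $t'$ in that half. ∎

For a rational function $g$, define away from its poles
$$\bar g=\min\{1,\max\{e^{-\Lambda},g\}\},\qquad F=-\Lambda^{-1}\ln\bar g\in[0,1].$$
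The point of the next lemma is that $Y$ does not depend on $u$ or $w$.

**Lemma 7.** *Let $g$ have degree at most $K$, where $K\ge1$. There is a set $Y$ of $O(K)$ reals, containing the real poles of $g$, with the following property. Whenever $[u,w]\cap Y=\emptyset$ and $\sigma:=\ln\big(\tfrac23(w-u)\big)\in(0,\Lambda]$, both $s\mapsto F(u+e^{\sigma s})$ and $s\mapsto F(w-e^{\sigma s})$ are regular.*

*Proof.* We may assume that $g$ is not constant. For $1\le j\le d+1$, let $\phi_j=(g'/g)^{(j-1)}$. Put
$$V=\mathrm{span}\{x^a\phi_j(x):1\le j\le d+1,\ 0\le a\le j\}.$$
Choose a basis $e_1,\dots,e_l$ among these generators. Then $l=O(1)$, and each $e_j$ is rational of degree $O(K)$. Linearly independent rational functions have a nonzero Wronskian. So each $W(e_1,\dots,e_j)$ is a nonzero rational function of degree $O(K)$.

Let $Y$ consist of the real zeros and poles of these Wronskians, of the nonzero $\phi_j$, and of $g$, $g-1$ and $g-e^{-\Lambda}$.

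On $[u,w]$, either $F$ is constant and we are done, or $F^{(j)}=-\phi_j/\Lambda$ for $1\le j\le d+1$. In the second case, put $x=u+e^{\sigma s}$ and $H(s)=F(x)$. Since $dx/ds=\sigma(x-u)$, there are absolute constants $c_{j,i}$ such that
$$H^{(j)}(s)=\sigma^j\sum_{i=1}^jc_{j,i}\,(x-u)^iF^{(i)}(x).\tag{3}$$

Because $x-u\le\frac23(w-u)$, the interval of radius $(x-u)/2$ around $x$ lies in $[u,w]$. None of $F'',\dots,F^{(d+1)}$ changes sign there. Observation 1 gives $|(x-u)^iF^{(i)}(x)|\le(4i)^i$ for $i\le d$. Hence
$$|H^{(j)}|=O(\Lambda^j)\qquad(1\le j\le d).\tag{4}$$

For $j=d+1$, the right side of (3), as a function of $x$, belongs to $V$ whatever the value of $u$. By Pólya's theorem, $H^{(d+1)}$ vanishes identically or has at most $l-1$ zeros. Let $Z$ consist of $0$, $1$ and, in the second case, these zeros. For $s\notin Z$, Observation 1 with $\lambda=\mathrm{dist}(s,Z)$ gives
$$|H^{(d)}(s)|\le(2d)^d\,\mathrm{dist}(s,Z)^{-d}.$$
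Together with (4), this proves regularity for a large constant $A$. For $x=w-e^{\sigma s}$, formula (3) holds with $w$ in place of $u$, and the argument is the same. ∎

Moving each point of $Z$ by at most $1/\Lambda$ changes $\rho$ by a factor of at most $2$. We enlarge $A$ by $2^d$, so that $Z$ need only be known to this precision.

## D Algorithm 3: overlap summaries

---
**Algorithm 3:** OVERLAP$(z,\eta)$

1. Set $\Lambda:=\ln(n/\eta)$. Round each $z_i$ down to a multiple of $\eta/n=e^{-\Lambda}$, and discard the zeros. Set $v_i:=-\Lambda^{-1}\ln z_i\in[0,1]$.
2. Lay out the masses $z_i$ in order of $i$. Cut them into *level-0 blocks* of mass $\eta$, splitting an entry where necessary. The last block may be lighter.
3. A *level-$j$ block* is the union of the level-0 blocks numbered $l2^j+1,\dots,(l+1)2^j$, for an integer $l$, if they all exist. For each block of each level $j$:
   - Store its first index $u$ and its last index $w$. If $w-u\ge2$, set $\sigma:=\ln\big(\frac23(w-u)\big)$.
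   - Divide it into at most four parts: $i=u$; $\ i=w\ne u$; $\ u<i\le\frac{u+w}2$; $\ \frac{u+w}2<i<w$.
   - Turn each part into a planar measure by placing the block's share of entry $i$ at $(s_i,v_i)$. In the four parts, $s_i$ is $0$, $\ 0$, $\ \ln(i-u)/\sigma$ and $\ln(w-i)/\sigma$, respectively.
   - Divide each measure by $2^j\eta$, and store its summary from Lemma 6 with $\gamma_j:=2^{-j}(j+1)^{-2}$.

---

*Proof of Lemma 2.*

**Size.** There are at most $2^{-j}/\eta$ blocks of level $j$. Their endpoints take $O(\eta^{-1}\log n)$ bits in total. Their summaries, padded to a fixed length on each level, take
$$O\Big(\sum_{j\ge0}\frac{2^{-j}}\eta\big(\Lambda2^j(j+1)^2\big)^{0.95}\Big)=O(\Lambda^{0.95}/\eta)$$
bits.

**Evaluation.** Rounding $z$ and replacing $g^+$ by $\bar g$ change the overlap by at most $2\eta$. It remains to estimate
$$\sum_i\min\{z_i,\bar g(i)\}=\sum_iz_i\,\psi\big(\Lambda(v_i-F(i))\big).\tag{5}$$
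We split the right side among the blocks according to their shares of each $z_i$. A block contributes at most its mass.

Take $Y$ from Lemma 7. Partition $[n]$ into $O(K)$ intervals, each of which is a singleton or has convex hull disjoint from $Y$. At most one level-0 block straddles each boundary between consecutive intervals. Ignoring these blocks costs $O(K\eta)$.

Fix an interval $I$ of the partition. The level-0 blocks supported in $I$ are consecutive. They can be merged into disjoint blocks of the hierarchy, at most two of each level.

Consider one of these blocks, of level $j$. Each of its parts contributes $2^j\eta\int f_H\,d\mu$ to (5), where $\mu$ is the summarized measure. For the first two parts, $H$ is the constant $F(u)$ or $F(w)$. The other two parts are nonempty only if $w-u\ge2$. In that case $[u,w]\cap Y=\emptyset$ and $0<\sigma\le\Lambda$, so $H$ is regular by Lemma 7.

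By Lemma 6, we obtain the contribution of the block up to $O(2^j\eta\gamma_j)=O(\eta/(j+1)^2)$. These errors sum to $O(\eta)$ for each $I$, and to $O(K\eta)$ in total. ∎

## E Analysis of Algorithm 1

*Proof of Theorem 1.* Part (i) follows from Lemmas 1 and 2, since $1/\eta=O(k/\varepsilon)=O(n)$.

**Correctness.** Let $q\in\mathcal R_k$, and let $p/r$ be the rational function of the predictor. Suppose $M>0$, and put $g=(q-p/r)/M$. This function has degree at most $5k$. It has no pole in the support of $z$, because $z$ vanishes at the exceptional indices. By (1),
$$\ell(q)=\|q-h\|_1+M\big(\|z\|_1-2\,\mathrm{ov}(z^+,g)-2\,\mathrm{ov}(z^-,-g)\big).\tag{6}$$
If $M=0$, then $h=y$ and only the first term is present. By Lemma 2, the coreset gives the second term up to $O(k\eta M)$.

The first term depends only on $q$ and $h$. To evaluate it quickly, split $[n]$ into the exceptional indices and $O(k)$ intervals on which $|q-p/r|$ is monotone. On each interval we use geometric buckets, as in Birgé (1987).

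List the values in decreasing order as $a_1\ge a_2\ge\cdots$, padded with zeros, and put $t_j=(1+\eta)^j$. Lower and upper Riemann sums show that $\sum_ia_i$ lies between
$$S=a_1+\sum_{j\ge0}\eta t_j\,a_{\lceil t_{j+1}\rceil}\qquad\text{and}\qquad a_1+\sum_{j\ge0}\eta t_j\,a_{\lceil t_j\rceil}=(1+\eta)S.$$
So $O(\eta^{-1}\log n)$ evaluations per interval give $\|q-h\|_1$ with relative error $\eta$.

By Lemma 1, $M\le\alpha\ell(q)$ and $\|q-h\|_1\le(1+\alpha)\ell(q)$. The total error in (6) is thus $O(k\eta)\ell(q)$. For small $c^*$, this is at most $\varepsilon\ell(q)$.

**Construction time.** Lemma 1 covers the predictor. In Algorithm 3, the masses are multiples of $\eta/n$. For a summary with parameter $Q$, it suffices to compute the coordinates $(s_i,v_i)$ to precision $Q^{-3}$. Indeed, $|H'|\le A\Lambda$, so this changes $f_H$ by $O(\Lambda^2Q^{-3})=O(\gamma)$.

There are $O(\log n)$ levels, each with $O(n)$ shares of entries. Each share takes part in $O(\log n)$ calls to Lemma 5. Apart from derandomization, the time is therefore $n(\log n)^{O(1)}$. There are $O(k/\varepsilon)$ summaries, and derandomizing one takes $Q^{O(1)}\le(k\log(n)/\varepsilon)^{O(1)}$ time. This proves the deterministic bound.

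For the randomized bound, derandomize only the summaries with $Q\le(C\log(n/\delta))^{200}$, where $C$ is a large constant. This takes $n(\log(n/\delta))^{O(1)}$ time. Each other summary fails with probability at most $Q^{O(1)}2^{-Q^{1/200}}$. For large $C$, these $O(n)$ probabilities sum to at most $\delta$.

**Query time.** The set $Y$ consists of roots of rational polynomials of degree $O(k)$ and polynomial bit length. The same is true of the interior points of each $Z$, in the variable $x$. We need only the positions of $Y$ relative to the integers, and $Z$ to precision $1/\Lambda$. Real root isolation finds both in polynomial time. It also finds the intervals of monotonicity used above.

By (3) and (4), each Taylor polynomial in Lemma 6 can be computed in polynomial time to uniform error $1/Q$ on its interval. This keeps it in $\mathcal T$ and adds $O(\gamma)$ to the error. The remaining work is polynomial in the size of the coreset. ∎

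## F Lower bound

*Proof of Theorem 2.* Let $c\in\mathbb R^n$ be supported on a set $X$ of $k$ indices. For $0<\kappa<1$, the function
$$q_\kappa(x)=\sum_{i\in X}\frac{c_i\,\kappa}{x-i+\kappa}$$
lies in $\mathcal R_k$. Its numerator has degree less than $k$, and its denominator is nonzero at $0$. As $\kappa\to0$, it converges to $c$ on $[n]$. Hence, if one string is an $\varepsilon$-coreset of both $y$ and $y'$, then
$$(1-\varepsilon)\|y'-c\|_1\le(1+\varepsilon)\|y-c\|_1\quad\text{for every $k$-sparse }c.\tag{7}$$

For any finite family of signals, we can fix the random bits of the scheme so that it succeeds on at least half of the family. There are fewer than $2^{s+1}$ strings of length at most $s$. So if each string serves at most $W$ members of a family $\mathcal F$, the scheme needs at least $\log(|\mathcal F|/W)-2$ bits.

**The term $kb$.** Take the $2^{kb}$ signals supported on $[k]$ with entries in $\{0,\dots,2^b-1\}$. By (7) with $c=y$, each string serves at most one of them. This gives $kb-2$ bits.

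**The term in $\varepsilon$.** Let $m=\lfloor k/(2\varepsilon)\rfloor$, so that $m\ge5k$ and $n\ge8m$. Take the indicator vectors of the $m$-element subsets of $[n]$.

Suppose that one string serves sets $U$ and $U'$ with $|U\setminus U'|\ge k$. Let $c$ be the indicator of $k$ elements of $U\setminus U'$. Then (7) reads $(1-\varepsilon)(m+k)\le(1+\varepsilon)(m-k)$. This means $k\le\varepsilon m$, which is false.

Thus every set served by the string arises from one fixed $U$ by deleting $k$ elements and then inserting $k$ elements. As $k\le m/5$,
$$W\le\binom mk\binom nk\le\Big(\frac{em}k\Big)^{2k}\Big(\frac nm\Big)^k\le3^m\Big(\frac nm\Big)^{m/5}.$$
The family has at least $(n/m)^m$ members. Since $n\ge8m$, the number of bits is at least
$$\tfrac45m\log\frac nm-m\log3-2=\Omega\Big(m\log\frac nm\Big)=\Omega\Big(\frac k\varepsilon\log\frac{\varepsilon n}k\Big).$$
Taking the larger of the two bounds proves the theorem. ∎

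## G A single weighted point set

The next statement replaces the sampling step of CRF and keeps its output format.

**Proposition 1.** *Let $a\in\mathbb R^n$ be piecewise rational with $\beta\le n$ pieces of degree at most $k$. There are weights $w_i\ge0$, of which $O((\beta k/\varepsilon)\log^6(n/\varepsilon))$ are nonzero, such that every $q\in\mathcal R_k$ satisfies*
$$\Big|\ell(q)-\|a-q\|_1-\sum_iw_i\big(|y_i-q(i)|-|a_i-q(i)|\big)\Big|\le\varepsilon\|y-a\|_1.$$

*Proof.* Put $z=y-a$ and $g=q-a$. We must approximate $\sum_i(|z_i-g_i|-|g_i|)$. Discarding the indices with $|z_i|\le\varepsilon\|z\|_1/(2n)$ costs at most $\varepsilon\|z\|_1/2$. Divide the rest into $O(\log(n/\varepsilon))$ classes, according to the sign of $z_i$ and the dyadic range $(c/2,c]$ that contains $|z_i|$.

By symmetry, consider a positive class $X$. For $i\in X$,
$$|z_i-g_i|-|g_i|=\int_0^c\mathbf 1[z_i>t]\,\big(1-2\cdot\mathbf 1[g_i>t]\big)\,dt.$$
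For fixed $t$, the set $\{i:g_i>t\}$ is a union of $O(\beta k)$ intervals. So the sum of the integrands over $X$ is a signed sum of $O(\beta k)$ counts of the points $(i,z_i)$ in axis-parallel rectangles.

By Phillips (2008, Corollary 3.2), there is a subset $X'\subseteq X$ of size $O(\eta^{-1}\log^5(1/\eta))$ that, with weights $|X|/|X'|$, preserves every such count up to $\eta|X|$. The error for the class is then $O(\beta k\eta c|X|)=O(\beta k\eta\sum_{i\in X}|z_i|)$. Take $\eta$ to be a small multiple of $\varepsilon/(\beta k)$ and sum over the classes. ∎

Now let $a$ be an $(\alpha,\beta)$-approximation in the sense of CRF, and apply the proposition with $\varepsilon/\alpha$. Give weight $w_i$ to $(i,y_i)$ and weight $-w_i$ to $(i,a_i)$, as in Algorithm 2 of CRF. The result is an $\varepsilon$-coreset in the format of that paper. For constant $\alpha$ and $\beta$, it has $O((k/\varepsilon)\log^6n)$ points.
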